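\documentclass[12pt]{article}

\usepackage{lmodern}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[title]{appendix}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\Beta}{\mathcal{B}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\rN}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{An Exact Sample Size Threshold for Uniform Estimation with Separable Correlation Matrices}
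\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many normally distributed $r\times c$ observations are needed to estimate a covariance matrix with separable correlation and unrestricted variances, when the condition numbers are arbitrary and the variance of every linear combination of the responses is to be estimated within a bounded factor. It is necessary and sufficient to have $\max\{(r-1)(c-1),r,c\}$ residual degrees of freedom. For large $r$ and $c$, this is nearly as many as an unstructured covariance matrix needs. Below the threshold, every estimator misses any given factor with worst-case probability one. At the threshold, an estimator defined by a convex problem succeeds, and so does the maximum likelihood estimator if $r,c\geq3$ and $rc>9$. When first the sample size and then $\min(r,c)$ tend to infinity, maximum likelihood is minimax with the sharp constant, and its worst-case error is half that of the sample covariance matrix. For fixed dimensions, likelihood ratio tests of separability are asymptotically valid uniformly in the parameters. The threshold is also found for tensors of every order.
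\end{abstract}

\noindent\textbf{Keywords:} ill-conditioning, Kronecker product, maximum likelihood, minimax risk, separability, Thompson metric

\section{Introduction}

Matrix-valued observations, such as measurements at several locations in several seasons, have more covariances than most samples can support. A common remedy is to assume that the covariance matrix is a Kronecker product. That assumption also ties the variances together, which data may contradict. \citet{ekvall2018} therefore develops likelihood-based inference under the weaker assumption that only the correlation matrix is separable.

Specifically, let $Y_1,\dots,Y_n$ be independent $r\times c$ matrices, $r,c\geq2$, and suppose $\vecop(Y_i)$ has a covariance matrix of the form
\begin{equation}\label{eq:model}
  \Sigma=D(C_2\otimes C_1)D,
\end{equation}
where $D$ is diagonal with positive diagonal entries, and $C_1\in\R{r\times r}$ and $C_2\in\R{c\times c}$ are positive definite correlation matrices. Let $\M$ be the set of such matrices. Freeing the variances looks cheap. It adds $(r-1)(c-1)$ parameters to the separable covariance model, so the total remains $O(r^2+c^2)$, against order $r^2c^2$ for an unstructured matrix.

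This paper asks how much of that saving survives when $C_1$ and $C_2$ may be ill-conditioned. Error is measured by the Thompson metric
\[
  \delta(A,B)=\sup_{u\neq0}\left|\log\frac{u^\tsp Au}{u^\tsp Bu}\right|=\|\log(B^{-1/2}AB^{-1/2})\|,
\]
where $\|\cdot\|$ is the spectral norm. An error of at most $t$ means that the variance of every linear combination of the responses is right within a factor $e^t$. This is the kind of accuracy that Mahalanobis distances and generalized least squares rely on.

For separable covariance, conditioning plays no role, because a group acts transitively on the model. The maximum likelihood estimator exists once the sample size is of order $r/c+c/r$ \citep{drton2021,derksen2021}, and it then has the same error distribution at every parameter. \citet{franks2026} and \citet{he2026} give nearly optimal error bounds that are free of condition numbers, and \citet{mccormack2023} study the information geometry. That group does not preserve \eqref{eq:model}, and less is known there. \citet{hafner2020} estimate Kronecker product correlation matrices in growing dimension with eigenvalues kept away from zero. \citet{ekvall2018} shows that a block-coordinate algorithm is well defined with $\max(r,c)$ residual degrees of freedom and that the likelihood has a maximizer with more than $rc$. Whether any estimator is accurate uniformly over $\M$ between these sample sizes does not seem to have been asked.

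The main result is that, for normal data, uniformly bounded error is possible if and only if there are at least $\max\{(r-1)(c-1),r,c\}$ residual degrees of freedom. For $r=c=30$, an unstructured covariance matrix needs 900, separable correlation needs 841, and separable covariance needs at most 3.

The reason is a regression hidden in the model. Suppose the standardized entries in each row and each column nearly sum to zero. Their grand total is then smaller still. A tiny change in $D$ can be invisible in every row and column, yet add to the grand total an arbitrary linear combination of $(r-1)(c-1)$ entries. The coefficients must be estimated from a single equation per observation. The upper bounds show that no other degeneration of the model is worse when $r,c\geq3$.

\section{Uniform inference}

\subsection{Lower bounds}

Assume throughout that
\[
  \vecop(Y_i)\sim\rN_{rc}(\Beta^\tsp x_i,\Sigma_0),\qquad \Sigma_0\in\M,\quad i\in\{1,\dots,n\},
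\]
where $\Beta\in\R{p\times rc}$ is unknown and the design matrix $X=[x_1,\dots,x_n]^\tsp$ has rank $p<n$. Define
\[
  N=n-p,\qquad q=rc,\qquad m=(r-1)(c-1),\qquad N_*=\max(m,r,c).
\]
Thus $N_*=m$ when $r,c\geq3$. Suprema and infima of probabilities and risks are over all $\Beta$ and $\Sigma_0\in\M$. An estimator is any measurable function of the data with positive definite values, which need not lie in $\M$. All proofs are in the Appendix.

\begin{thm}\label{thm:lower}
The following hold for every estimator $\Sigma^*$.
(i) If $N<N_*$, then $\inf\pr\{\delta(\Sigma^*,\Sigma_0)\leq t\}=0$ for every $t>0$.
(ii) If $N\geq m$ and $w:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, then
\[
  \sup\E\,w\{\delta(\Sigma^*,\Sigma_0)\}\geq\E\,w(\artanh\sqrt U),\qquad U\sim\mathrm{Beta}\left(\frac m2,\frac{N-m+1}2\right).
\]
In particular, $\sup\E\,\delta(\Sigma^*,\Sigma_0)\geq\{(m-1)/(N+1)\}^{1/2}$.
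\end{thm}

Part (ii) limits what the model can gain over ignoring the structure. Let $E_i$ be the least squares residual matrices and $S=N^{-1}\sum_{i=1}^n\vecop(E_i)\vecop(E_i)^\tsp$. Suppose $\min(r,c)\to\infty$ and $rc/N\to\gamma\in(0,1)$. Then $U\to\gamma$ in probability, so no estimator guarantees an error asymptotically below $\artanh\sqrt\gamma$. The extreme eigenvalues of $\Sigma_0^{-1}S$ tend to $(1\pm\sqrt\gamma)^2$ \citep{bai1993}, so the error of $S/(1-\gamma)$ tends to $2\artanh\sqrt\gamma$ in probability. For every such $\gamma$, assuming separable correlation can therefore at best halve the worst-case error.

\subsection{Estimators that attain the threshold}

Let
\[
  f(\Sigma)=\log|\Sigma|+\tr(\Sigma^{-1}S),
\]
and let $\hat\Sigma$ be a minimizer of $f$ over $\M$. Because $\M$ is a cone, the maximum likelihood estimator is $(N/n)\hat\Sigma$. This factor changes $\delta$ by at most $\log(n/N)$ and is ignored in what follows.

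A simpler estimator is also useful. Let $\tilde C_1$ and $\tilde C_2$ be the sample correlation matrices of the first column and the first row of the residuals, and put $\tilde C=\tilde C_2\otimes\tilde C_1$. Define $\tilde\Sigma=\tilde D\tilde C\tilde D$, where $\tilde D$ minimizes $f(D\tilde CD)$. In terms of $\tau_j=1/d_j$, the reciprocals of the diagonal entries of $D$, the objective is, up to a constant,
\[
  \tau^\tsp(\tilde C^{-1}\circ S)\tau-2\sum_{j=1}^q\log\tau_j,
\]
where $\circ$ is the elementwise product. If $N\geq\max(r,c)$, then $\tilde C^{-1}\circ S$ is almost surely positive definite by the Schur product theorem. The problem is then strictly convex and has a unique solution.

\begin{thm}\label{thm:upper}
If $N\geq N_*$, then there are constants $A,a>0$, depending only on $r$, $c$, and $N$, such that
\[
  \sup\pr\{\delta(\tilde\Sigma,\Sigma_0)>t\}\leq Ae^{-at}\quad\text{for all }t>0.
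\]
\end{thm}

Together with Theorem~\ref{thm:lower}(i), this shows that the minimax expected error is finite if and only if $N\geq N_*$. The next result shows that maximum likelihood has the same threshold, apart from at most two observations in a few formats.

\begin{thm}\label{thm:mle}
Suppose $N\geq N_*$ if $\min(r,c)\geq3$ and $rc>9$, and $N\geq N_*+2$ otherwise. Let
\[
  \mathcal S=\{\Sigma\in\M:\tr(\Sigma^{-1}S)=q,\ f(\Sigma)\leq f(\tilde\Sigma)\}.
\]
Then $\mathcal S$ is almost surely compact, $f$ almost surely has a minimizer over $\M$, and all minimizers are in $\mathcal S$. Moreover, the bound in Theorem~\ref{thm:upper} holds for $\max_{\Sigma\in\mathcal S}\delta(\Sigma,\Sigma_0)$.
\end{thm}

The theorem does not require that a global maximum be found. Each iteration of Algorithm~1 in \citet{ekvall2018} increases the likelihood and ends with a step that optimizes the overall scale. If that algorithm is started from $\tilde\Sigma$, then all of its iterates lie in $\mathcal S$, up to the factor $N/n$, and so they satisfy the bound.

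\subsection{Large-sample error}\label{sec:large}

Let $C=C_2\otimes C_1$ be the true correlation matrix, and define $V(t)=C^{-1/2}\diag(t)C^{1/2}$ for $t\in\R{q}$. Let $\cU\subset\R{q}$ consist of the vectorized $r\times c$ matrices whose rows and columns sum to zero, so that $\dim\cU=m$. With $H_1$ and $H_2$ ranging over symmetric matrices, put
\[
  \cK=\{H_2\otimes I_r+I_c\otimes H_1\},\qquad\cT=\{V(t)+V(t)^\tsp:t\in\cU\}.
\]
After whitening, $\cK$ is the tangent space of the separable covariance model, and $\cT$ holds the directions added by freeing the variances. Let $P$ be the projection onto $\cK+\cT$ in the Frobenius inner product. Let $G$ be a symmetric $q\times q$ matrix with density proportional to $\exp(-\|G\|_F^2/4)$, and define
\[
  \rho(C_1,C_2)=\E\|PG\|,\qquad\omega=2\sqrt{r/c}+2\sqrt{c/r}+5.
\]

\begin{thm}\label{thm:asym}
For fixed $r$, $c$, and $p$, as $N\to\infty$,
\[
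  \sup\left|\sqrt N\,\E\,\delta(\hat\Sigma,\Sigma_0)-\rho(C_1,C_2)\right|\to0.
\]
Moreover, $\rho(C_1,C_2)\leq\sqrt m+\omega$ for all $C_1$ and $C_2$.
\end{thm}

By Theorem~\ref{thm:lower}(ii), the scaled worst-case risk of any estimator is asymptotically at least $\sqrt{m-1}$. The two bounds are both $\sqrt{rc}\,[1+O\{1/\min(r,c)\}]$. Hence, when $N\to\infty$ and then $\min(r,c)\to\infty$, maximum likelihood is minimax with the sharp constant. The corresponding limit for $S$ is $\E\|G\|\sim2\sqrt{rc}$, so the factor of two in the previous comparison is attained in this regime.

The lower bounds use nearly singular matrices. The following result shows that the large-sample error deteriorates gradually with the conditioning, and reaches its worst order at condition numbers $r$ and $c$.

\begin{prop}\label{prop:cond}
For $\kappa_1,\kappa_2\geq1$, let $\kappa=\min(\kappa_1,r)\min(\kappa_2,c)$. Over all $C_1$ and $C_2$ with condition numbers at most $\kappa_1$ and $\kappa_2$, respectively,
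\[
  \sqrt\kappa/6\leq\sup\rho(C_1,C_2)\leq\sqrt{8\kappa\log(2rc)}+\omega.
\]
The lower bound holds at a pair of equicorrelation matrices with nonpositive correlations.
\end{prop}

\subsection{Testing separability}

\citet{ekvall2018} recommends parametric bootstrap likelihood ratio tests of (a) separable covariance against separable correlation and (b) separable correlation against an unstructured covariance matrix. Invariance does not make these statistics pivotal, so a pointwise limit theorem would leave open whether nearly singular parameters distort the size. They do not, asymptotically.

\begin{prop}\label{prop:test}
Fix $r$, $c$, and $p$, and let $N\to\infty$. Uniformly over the null hypothesis, the distribution function of twice the log-likelihood ratio converges uniformly to that of a chi-square distribution. The degrees of freedom are $m$ for (a) and $\{q(q-1)-r(r-1)-c(c-1)\}/2$ for (b). Consequently, the rejection probability of the parametric bootstrap test, with exact bootstrap quantiles, converges to the nominal level uniformly over the null hypothesis.
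\end{prop}

\subsection{Tensor-valued responses}

Suppose now that each $Y_i$ is an $r_1\times\dots\times r_K$ array, with $K\geq2$ and all $r_l\geq2$, and that its correlation matrix is $C_K\otimes\dots\otimes C_1$. A fiber is a set of entries obtained by varying one index. Define $\tilde\Sigma$ as before, using the sample correlation matrices of the $K$ fibers through the first entry.

\begin{thm}\label{thm:tensor}
Theorems~\ref{thm:lower} and~\ref{thm:upper} hold for tensor-valued responses with $m=\prod_{l=1}^K(r_l-1)$ and $N_*=\max(m,r_1,\dots,r_K)$. The constants depend only on $r_1,\dots,r_K$ and $N$.
\end{thm}

For a $2\times\dots\times2$ array, two residual degrees of freedom thus suffice, although there are $2^K$ free variances. For a $3\times\dots\times3$ array, $2^K$ are needed.

\section{Data example}

The dissolved oxygen data analyzed by \citet{ekvall2018} have $r=16$ areas, $c=3$ seasons, and $n=21$ years. Uniformly bounded error requires 48 residual degrees of freedom with an unstructured covariance matrix, and 6 suffice under separable covariance \citep{derksen2021}. Under separable correlation, $N_*=30$. The study is therefore below the threshold, whatever mean structure is used. Even at $N=59$, the variable $U$ in Theorem~\ref{thm:lower} has median $1/2$, and $\exp\{\artanh(2^{-1/2})\}=1+\sqrt2$. Every estimator would then have worst-case probability at least one half of missing the variance of some linear combination by a factor greater than $2.4$.

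These statements concern the design. They do not show that the published estimates are inaccurate, and they do not concern individual variances or correlations. They show that a guarantee for the whole covariance matrix must come from an additional assumption, such as a bound on the condition numbers.

\section{Final remarks}

Theorem~\ref{thm:lower} applies to penalized and Bayesian estimators. Below the threshold, regularization can ensure that an estimate exists, but it cannot give uniformly bounded error. Likewise, any confidence set with uniform coverage $1-\alpha$ has, in the worst case, $\delta$-diameter exceeding any given number with probability at least $1-\alpha$.

Three questions remain. When $rc/N\to\gamma\in(0,1)$, the minimax error is located here only between $\artanh\sqrt\gamma$ and twice that value. Theorem~\ref{thm:mle} may require up to two more observations than necessary when $\min(r,c)=2$ or $r=c=3$, and it has not been extended to tensors. Finally, Proposition~\ref{prop:test} is for fixed dimensions, and the size of the bootstrap test (a) when $N<N_*$ is not addressed.

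\begin{appendices}

\section{Proofs of the lower bounds}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are proved for $K$ modes, with $q=\prod_lr_l$, which also proves Theorem~\ref{thm:tensor}. The set $\M$ consists of the matrices $T\Psi T$, where $T$ is positive diagonal and $\Psi$ is a Kronecker product of positive definite matrices. The index $1$ also stands for $(1,\dots,1)$. The metric $\delta$ is invariant under congruence and inversion, does not increase on passing to principal submatrices, and is subadditive over Kronecker products.

\begin{lemma}\label{lem:limit}
Let $\Omega_\theta$ be positive definite and continuous in a Euclidean parameter $\theta$. Suppose there are invertible matrices $g_\epsilon$ and matrices $\Sigma_{\epsilon,\theta}$, continuous in $\theta$, such that on every compact set of $\theta$, $\Sigma_{\epsilon,\theta}\in\M$ for small $\epsilon$ and $g_\epsilon\Sigma_{\epsilon,\theta}g_\epsilon^\tsp\to\Omega_\theta$ uniformly as $\epsilon\to0$. Let $w$ be bounded, continuous, and nondecreasing. Then, for every estimator and every prior on $\theta$, $\sup\E\,w\{\delta(\Sigma^*,\Sigma_0)\}$ is at least the Bayes risk, under the loss $w(\delta)$, for estimating $\Omega_\theta$ from $N$ independent $\rN(0,\Omega_\theta)$ vectors.
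\end{lemma}

\begin{proof}
Since $w$ is bounded, it suffices to consider priors with compact support. Fix a small $\epsilon$, put $\Sigma_0=\Sigma_{\epsilon,\theta}$, and choose $\lambda$ with $\Sigma_0\prec\lambda I$ on the support. Given $\theta$, draw $\vecop(\Beta)$ from $\rN\{0,(\lambda I-\Sigma_0)\otimes(X^\tsp X)^{-1}\}$. The least squares estimate of $\Beta$ is then independent of $\theta$ and the residuals, and the residuals are equivalent to $N$ independent $\rN(0,\Sigma_0)$ vectors. By congruence invariance, the Bayes risk is that for the family $g_\epsilon\Sigma_{\epsilon,\theta}g_\epsilon^\tsp$. As $\epsilon\to0$, the laws of the data converge in total variation and the estimands converge in $\delta$, uniformly in $\theta$. Since $w$ is uniformly continuous, the Bayes risks converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By monotone convergence, $w$ may be taken bounded. Let $A_l$ be the $r_l\times r_l$ matrix that replaces the first coordinate of a vector by $\epsilon^{-1}$ times the sum of all coordinates, and leaves the others unchanged. For $j\geq2$, $A_le_j=e_j+\epsilon^{-1}e_1$ and $e_j^\tsp A_l^{-1}=e_j^\tsp$. Hence
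\begin{equation}\label{eq:degen}
  \epsilon A_le_je_j^\tsp A_l^{-1}\to e_1e_j^\tsp\qquad(j\geq2).
\end{equation}

\textit{The hidden regression.} Let $J=\prod_l\{2,\dots,r_l\}$, so $|J|=m$. For $\beta\in\R{q}$ supported on $J$, put
\[
  g=A_K\otimes\dots\otimes A_1,\qquad T=I+\epsilon^K\diag(\beta),\qquad\Sigma_{\epsilon,\beta}=T(g^\tsp g)^{-1}T.
\]
By \eqref{eq:degen}, $gTg^{-1}\to I+e_1\beta^\tsp$. Thus Lemma~\ref{lem:limit} applies with $\Omega_\beta=(I+e_1\beta^\tsp)(I+e_1\beta^\tsp)^\tsp$. If $z\sim\rN(0,\Omega_\beta)$, then the coordinates other than $z_1$ are independent standard normal, and $z_1$ is $\beta^\tsp z$ plus independent standard normal noise.

Given an estimate $\Omega^*$, let $\beta^*$ be the vector supported on $J$ for which $u=e_1-\beta^*$ is $\Omega^*$-orthogonal to every vector supported on $J$. Then
\begin{equation}\label{eq:wielandt}
  \delta(\Omega^*,\Omega_\beta)\geq\arsinh\|\beta^*-\beta\|.
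\end{equation}
This is a case of Wielandt's inequality. To verify it, suppose $b=\|\beta^*-\beta\|>0$, and put $v=(\beta-\beta^*)/b$ and $s=(1+b^2)^{1/2}$. The vectors $u\pm sv$ have the same variance under $\Omega^*$, and variances $2s(s\pm b)$ under $\Omega_\beta$. Therefore $e^{2\delta}\geq(s+b)/(s-b)=(s+b)^2$.

What remains is the standard Bayesian argument for regression with random design \citep[see, for example,][]{mourtada2022}. Give the $m$ free entries of $\beta$ independent $\rN(0,\lambda)$ priors, and let $F$ be the $N\times m$ standard normal design matrix. The posterior is normal with covariance $(F^\tsp F+\lambda^{-1}I)^{-1}$. By \eqref{eq:wielandt} and the inequality of \citet{anderson1955}, the Bayes risk is at least $\E\,w(\arsinh b_\lambda)$, where
\[
  b_\lambda^2=\zeta^\tsp(F^\tsp F+\lambda^{-1}I)^{-1}\zeta
\]
and $\zeta$ is an independent standard normal vector. Let $\lambda\to\infty$. If $N<m$, then $b_\lambda\to\infty$ almost surely. Taking $w$ to increase from zero on $[0,t]$ to one on $[2t,\infty)$ proves (i) in this case. If $N\geq m$, then $b_\lambda^2$ increases to a variable $b^2$ distributed as a ratio $\chi^2_m/\chi^2_{N-m+1}$ of independent chi-squares. Since $\arsinh b=\artanh\sqrt U$ with $U=b^2/(1+b^2)$, this proves the first claim in (ii). For the second,
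\[
  \E\artanh\sqrt U\geq\E\sqrt U=\E\chi_m/\E\chi_{N+1},
\]
and $\sqrt{k-1}\leq\E\chi_k\leq\sqrt k$.

\textit{Saturated fibers.} It remains to prove (i) when $N<r_l$ for some $l$, say $l=1$. Let $\beta$ be supported on the indices with $j_1\geq2$, and put
\[
  g=I\otimes A_1,\quad T=I+\epsilon\diag(\beta),\quad\Sigma_{\epsilon,\theta}=Tg^{-1}\{I\otimes\diag(\sigma^2,1,\dots,1)\}g^{-\tsp}T,
\]
where $\theta=(\log\sigma^2,\beta)$. By \eqref{eq:degen}, Lemma~\ref{lem:limit} applies. In the limit the fibers along the first mode are independent. In each of them, the first coordinate is regressed on the other $r_1-1$, with its own coefficients and with noise variance $\sigma^2$.

Give the coefficients independent $\rN(0,\lambda)$ priors, and let $\log\sigma^2$ be uniform on $\{5t,10t,\dots,5Lt\}$. Given its design matrix $F$ and $\sigma$, the response vector of a fiber is $\rN(0,\lambda FF^\tsp+\sigma^2I_N)$. Since $N\leq r_1-1$, $FF^\tsp$ is almost surely invertible. The total variation distances between the laws of the data for different $\sigma$ therefore tend to zero as $\lambda\to\infty$. Because $(\Omega_\theta^{-1})_{11}=\sigma^{-2}$, a given estimate can have error below $2t$ for at most one of the $L$ values of $\sigma$. With $w$ as above, the lower limit of the Bayes risk is thus at least $1-1/L$, and $L$ is arbitrary.
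\end{proof}

\section{Proofs of the finite-sample upper bounds}

In this section, constants depend only on the dimensions and $N$. Call a nonnegative random variable \emph{light} if its tail is bounded by $Ae^{-at}$ uniformly in the parameters. Sums, maxima, and constant multiples of light variables are light. Write $\Sigma_I$ for the principal submatrix with index set $I$. If $|I|\leq N$, then $\delta(S_I,\Sigma_{0,I})$ is light. Indeed, after whitening, the trace of $NS_I$ is a chi-square variable and its determinant is a product of chi-square variables.

Let $F_1,\dots,F_K$ be the fibers through the first entry, and define
\[
  \Psi(\Sigma)=\Sigma_{11}^{1-K}\,\Sigma_{F_K}\otimes\dots\otimes\Sigma_{F_1}.
\]
If $\Sigma\in\M$, then $\Sigma$ and $\Psi(\Sigma)$ have the same correlation matrix, so $\Sigma=T\Psi(\Sigma)T$ for a positive diagonal $T$. Also,
\begin{equation}\label{eq:anchor}
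  \delta\{\Psi(\Sigma),\Psi(\Sigma')\}\leq(2K-1)\max_l\delta(\Sigma_{F_l},\Sigma'_{F_l}).
\end{equation}
Write $\Psi_0=\Psi(\Sigma_0)$, $\Sigma_0=T_0\Psi_0T_0$, and $g=\Psi_0^{-1/2}$. Then $NS=T_0g^{-1}ZZ^\tsp g^{-1}T_0$ for a $q\times N$ matrix $Z$ of independent standard normal variables. Finally, define
\[
  \cA_g=\{g\diag(t)g^{-1}:t\in\R{q}\},\qquad s=\min\{\|WZ\|_F:W\in\cA_g,\ \|W\|_F=1\}.
\]

\begin{lemma}\label{lem:socle}
If $N\geq m$, then $\log^+(1/s)$ is light.
\end{lemma}

\begin{proof}
Let $\mathfrak A_l$ be the set of $r_l$-dimensional commutative algebras of real $r_l\times r_l$ matrices that contain the identity. It is closed in a Grassmannian, and hence compact. Since $g$ is a Kronecker product, $\cA_g$ belongs to the compact family of algebras $\cA=\cA_K\otimes\dots\otimes\cA_1$ with $\cA_l\in\mathfrak A_l$.

The first step is to show that, for each such $\cA$, the map $W\mapsto WZ$ is injective on $\cA$ for some $Z$. Injectivity is the nonvanishing of one of finitely many real polynomials in $Z$, so it suffices to work over $\mathbb C$.

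Each $\cA_l$ is then a direct product of local algebras. The socle of a local algebra is the annihilator of its maximal ideal. A local factor of $\cA_l$ either is $\mathbb C$ or has its socle inside its maximal ideal. In both cases the socle has dimension at most $r_l-1$. The local factors of $\cA$ are the tensor products of local factors of the $\cA_l$. The maximal ideal of such a product is generated by the maximal ideals of its factors, so its socle is the tensor product of their socles. Each of these finitely many socles thus has dimension at most $m$.

If $\mathcal L$ is a space of matrices with $\dim\mathcal L\leq N$, then $W\mapsto WZ$ is injective on $\mathcal L$ for some $Z$, and hence for generic $Z$. To see this, choose the columns of $Z$ one at a time, each reducing the dimension of the remaining kernel. A generic $Z$ therefore gives a map that is injective on all the socles. Its kernel in $\cA$ is an ideal. Every nonzero ideal contains a nonzero element of one of the socles, found by multiplying first by an idempotent and then, as long as the product stays nonzero, by elements of the maximal ideal. Hence the kernel is zero.

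Now let $W_1,\dots,W_q$ be an orthonormal basis of $\cA$, and let $Q_{\cA}(Z)$ be the Gram determinant of $W_1Z,\dots,W_qZ$. This is a nonnegative polynomial of degree $2q$ that does not depend on the basis, is continuous in $\cA$, and is not identically zero. By compactness, $\inf_{\cA}\E Q_{\cA}(Z)>0$. Theorem~8 of \citet{carbery2001} gives
\[
  \pr\{|Q|\leq x\,\E|Q|\}\leq Adx^{1/d}
\]
for every nonzero polynomial $Q$ of degree at most $d$ in normal variables, with $A$ universal. Thus $\log^+\{1/Q_{\cA_g}(Z)\}$ is light. The Gram matrix has smallest eigenvalue $s^2$ and all eigenvalues at most $\|Z\|_F^2$, so $s^2\geq Q_{\cA_g}(Z)\|Z\|_F^{-2(q-1)}$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\Sigma=T\Psi T$ with $T$ positive diagonal. If $\delta(\Psi,\Psi_0)\leq t$, $\log|\Sigma|-\log|\Sigma_0|\leq t$, and $\tr(\Sigma^{-1}S)=q$, then $\delta(\Sigma,\Sigma_0)\leq A\{1+t+\log^+(1/s)\}$.
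\end{lemma}

\begin{proof}
Put $\Sigma'=T\Psi_0T$ and $W=gT^{-1}T_0g^{-1}\in\cA_g$. Then $\delta(\Sigma,\Sigma')\leq t$, and $W^\tsp W$ has the same eigenvalues as $(\Sigma')^{-1}\Sigma_0$. Moreover,
\[
  s^2\|W\|_F^2\leq\|WZ\|_F^2=N\tr\{(\Sigma')^{-1}S\}\leq Nqe^t.
\]
The logarithms of these eigenvalues are therefore at most $u=\log(Nq)+t+2\log^+(1/s)$. Their sum is $\log|\Sigma_0|-\log|\Sigma'|\geq-(q+1)t$, so each is at least $-(q+1)t-(q-1)u$. This bounds $\delta(\Sigma',\Sigma_0)$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $N\geq\max_lr_l$, \eqref{eq:anchor} shows that $\eta=\delta\{\Psi(S),\Psi_0\}$ is light. The estimator $\tilde\Sigma$ minimizes $f$ over the cone of matrices $T\Psi(S)T$, so $\tr(\tilde\Sigma^{-1}S)=q$. That cone contains $e^\eta T_0\Psi(S)T_0$, which lies between $\Sigma_0$ and $e^{2\eta}\Sigma_0$ in the positive semidefinite order. Hence
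\begin{equation}\label{eq:L0}
  f(\tilde\Sigma)-\log|\Sigma_0|\leq L_0:=2q\eta+\|Z\|_F^2/N,
\end{equation}
and $L_0$ is light. Apply Lemma~\ref{lem:transfer} with $t=L_0$, and then Lemma~\ref{lem:socle}.
\end{proof}

The proof for maximum likelihood uses the following lemma, where $K=2$.

\begin{lemma}\label{lem:coupling}
Under the conditions of Theorem~\ref{thm:mle}, there is a probability distribution $\pi$ on $\{1,\dots,r\}\times\{1,\dots,c\}$ with uniform marginals, $\pi_{11}>0$, and $\pi_{jk}=0$ whenever $jk>N$.
\end{lemma}

\begin{proof}
Assume $r\geq c$. If $N\geq rc$, take $\pi$ uniform. Otherwise, let $j_0=\lfloor N/c\rfloor\leq r-1$ and $k_0=\lfloor N/r\rfloor\leq c-1$. Then $j_0c>r$. Indeed, if $c\geq3$ and $r\geq4$, then $j_0c\geq m-c+1=(r-2)(c-1)$. This exceeds $r$ unless $(r,c)=(4,3)$, in which case $j_0c\geq6$. If $r=c=3$, then $N\geq6$ and $j_0c\geq6$. If $c=2$, then $N\geq r+2$ and $j_0c\geq r+1$. Also $k_0r>c$, which follows from $k_0\geq1$ if $r>c$ and is the previous inequality if $r=c$.

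Put mass $1/(j_0c)$ on each $(j,c)$ with $j\leq j_0$, and mass $1/(k_0r)$ on each $(r,k)$ with $k\leq k_0$. This fills the last row and the last column. Every other row and column has a positive amount left, and the two totals agree. Fill the remaining $(r-1)\times(c-1)$ block in proportion to the products of these amounts. On that block, $jk\leq m\leq N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Let $h=\log q+\max_{|I|\leq N}\delta(S_I,\Sigma_{0,I})$, which is light, and take any $\Sigma\in\mathcal S$. By \eqref{eq:L0}, $L=\log|\Sigma|-\log|\Sigma_0|$ is at most $L_0$. Since $\tr(\Sigma^{-1}S)=q$, it holds that $S\preceq q\Sigma$, and so
\begin{equation}\label{eq:blocks}
  \Sigma_I\succeq e^{-h}\Sigma_{0,I}\qquad\text{whenever }|I|\leq N.
\end{equation}

The main step is to bound $\bar w$, the average over all entries of the log-ratio of the variances under $\Sigma$ and $\Sigma_0$. Under \eqref{eq:model}, the conditional variance of entry $(j,k)$, given the other entries in the upper-left $j\times k$ block, is
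\[
  d_{jk}^2\,\frac{|C_{1,[j]}|}{|C_{1,[j-1]}|}\,\frac{|C_{2,[k]}|}{|C_{2,[k-1]}|},
\]
where $d_{jk}^2$ is the variance of that entry and $[j]=\{1,\dots,j\}$. The product of these quantities over all $(j,k)$ is $|\Sigma|$. Let $\bar e_{jk}$ be the log-ratio of the conditional variances under $\Sigma$ and $\Sigma_0$, averaged over all reorderings of the rows and of the columns. Then $\sum_{j,k}\bar e_{jk}=L$, and
\[
  \bar e_{jk}=\bar w+u_j+v_k
\]
for some numbers $u_j$ and $v_k$ with $u_1=v_1=0$. Taking Schur complements preserves the positive semidefinite order, so \eqref{eq:blocks} gives $\bar e_{jk}\geq-h$ when $jk\leq N$. Because $\bar e$ is additive and $\pi$ in Lemma~\ref{lem:coupling} has uniform marginals,
\[
  L/q=\sum_{j,k}\pi_{jk}\bar e_{jk}\geq\pi_{11}\bar w-h.
\]
Thus $\bar w\leq(L_0/q+h)/\pi_{11}$.

Next, summing over the $r+c$ rows and columns $F$, \eqref{eq:model} gives
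\[
  \sum_F\log|\Sigma_{0,F}^{-1}\Sigma_F|=L+q\bar w.
\]
The left side is a sum of $2q$ logarithms of eigenvalues. Each is at least $-h$, by \eqref{eq:blocks} and $N\geq\max(r,c)$, so each is at most $L+q\bar w+2qh$. By \eqref{eq:anchor}, $\delta\{\Psi(\Sigma),\Psi_0\}$ is bounded by a light variable that does not depend on $\Sigma$. By Lemmas~\ref{lem:transfer} and~\ref{lem:socle}, so is $\delta(\Sigma,\Sigma_0)$.

The set $\M$ is closed in the positive definite cone, so $\mathcal S$ is almost surely compact, and it contains $\tilde\Sigma$. Rescaling any $\Sigma\in\M$ so that $\tr(\Sigma^{-1}S)=q$ strictly decreases $f$, unless that equality already holds. The minimizers over $\M$ are therefore those over $\mathcal S$.
\end{proof}

\section{Proofs of the large-sample results}

Here $K=2$, and constants in $O(\cdot)$ depend only on $r$ and $c$. The model and $\hat\Sigma$ are equivariant under positive diagonal rescaling, so assume $\Sigma_0=C$. Then $g=C^{-1/2}$. Let $R_l=C_l\circ C_l^{-1}$ and $R=R_2\otimes R_1$. Direct calculation gives $\tr\{V(t)^2\}=\|t\|^2$ and $\|V(t)\|_F^2=t^\tsp Rt$, and hence
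\begin{equation}\label{eq:info}
  \|V(t)+V(t)^\tsp\|_F^2=2t^\tsp(I+R)t\geq2\|V(t)\|_F^2.
\end{equation}
In particular, $\dim\cT=m$.

The matrices $C_l^{-1/2}e_je_j^\tsp C_l^{1/2}$ have trace one. Thus $\tr\{V(t)(I_c\otimes H_1)\}$ depends on $t$ only through its row sums, and $\tr\{V(t)(H_2\otimes I_r)\}$ only through its column sums. It follows that $\cT\perp\cK$. If $t\perp\cU$, then $t_{jk}$ is a function of $j$ plus a function of $k$, and $V(t)+V(t)^\tsp\in\cK$. Therefore $V(t)+V(t)^\tsp\in\cK+\cT$ for every $t\in\R{q}$.

\begin{lemma}\label{lem:smooth}
There is an $h_0>0$, depending only on $r$ and $c$, such that the following hold for $h\leq h_0$. (i) Every $\Omega\in g\M g$ with $\|\Omega-I\|\leq h$ is within $O(h^2)$ of $I+\cK+\cT$. (ii) If $B\in\cK+\cT$ and $\|B\|\leq h$, then $I+B$ is within $O(h^2)$ of $g\M g$.
\end{lemma}

\begin{proof}
For (i), write $\Omega=g\Sigma g$ and $\Sigma=T\Psi(\Sigma)T$. Then $\Omega=W(\Phi_2\otimes\Phi_1)W^\tsp$, where $W=gTg^{-1}$ and the $\Phi_l$ are the whitened factors of $\Psi(\Sigma)$. Passing to principal submatrices shows that $\Phi_l=I+O(h)$. Consequently,
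\[
  \delta(WW^\tsp,I)\leq\delta(I,\Phi_2\otimes\Phi_1)+\delta(\Omega,I)=O(h).
\]
The eigenvalues of $W$ are real and positive, so in some orthonormal basis $W$ is lower triangular with positive diagonal. In that basis it is the Cholesky factor of a matrix $I+O(h)$, and thus $W=I+O(h)$. Since $W-I=V(t)$ for some $t$, expanding the product proves (i).

For (ii), write $B=H_2\otimes I+I\otimes H_1+V(t)+V(t)^\tsp$ with $t\in\cU$. By orthogonality and \eqref{eq:info}, $V(t)=O(h)$, and $H_1$ and $H_2$ can be taken $O(h)$. The entries of $t$ are the eigenvalues of $V(t)$, so $I+\diag(t)$ is positive definite for small $h$. Hence
\[
  \{I+V(t)\}\{(I+H_2)\otimes(I+H_1)\}\{I+V(t)\}^\tsp
\]
belongs to $g\M g$, and it equals $I+B+O(h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
With Lemma~\ref{lem:smooth} in hand, the argument is a uniform version of that of \citet{chernoff1954}. Take $N$ large, and let $\Delta=gSg-I$ and $\Lambda=f(\Sigma_0)-f(S)$. Their laws are free of the parameters, and $\sqrt N\Delta$ converges in distribution to $G$.

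With $\phi(x)=x-1-\log x$, the difference $f(\Sigma)-f(S)$ is the sum of $\phi$ over the eigenvalues of $\Sigma^{-1}S$. Since $|\log x|\leq\{2\phi(x)\}^{1/2}+\phi(x)$ and $f(\hat\Sigma)\leq f(\Sigma_0)$,
\begin{equation}\label{eq:ui}
  \delta(\hat\Sigma,\Sigma_0)\leq\delta(\hat\Sigma,S)+\delta(S,\Sigma_0)\leq2\sqrt{2\Lambda}+2\Lambda.
\end{equation}
Bartlett's decomposition shows that the mean and variance of $\Lambda=\tr\Delta-\log|I+\Delta|$ are $O(1/N)$. Thus $\sqrt N\delta(\hat\Sigma,\Sigma_0)$ has uniformly bounded second moments.

Suppose $h=\|\Delta\|_F$ is small. Then $\Lambda=O(h^2)$, so $g\hat\Sigma g=I+O(h)$ by \eqref{eq:ui}. For any $\Sigma$ with $g\Sigma g=I+O(h)$,
\[
  f(\Sigma)-f(S)=\tfrac12\|g\Sigma g-I-\Delta\|_F^2+O(h^3).
\]
By Lemma~\ref{lem:smooth}, $g\hat\Sigma g=I+\hat B+O(h^2)$ with $\hat B\in\cK+\cT$, and some point of $g\M g$ equals $I+P\Delta+O(h^2)$. Comparing $f$ at these two points gives $\|\hat B-P\Delta\|_F^2=O(h^3)$. Hence
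\begin{equation}\label{eq:expand}
  g\hat\Sigma g=I+P\Delta+O(h^{3/2}),\qquad f(\hat\Sigma)-f(S)=\tfrac12\|\Delta-P\Delta\|_F^2+O(h^3).
\end{equation}
Along any sequence of parameters, $P$ has a convergent subsequence. The first claim now follows from \eqref{eq:expand} and uniform integrability.

For the second claim, write $PG=P_{\cK}G+P_{\cT}G$. If $H$ is an orthogonal projection of $G$, then $\lambda_{\max}(H)$ and $\lambda_{\max}(-H)$ have the same law. Their variance is at most two by the Gaussian Poincar\'e inequality. Since $\|H\|$ is the larger of the two,
\begin{equation}\label{eq:twosided}
  \E\|H\|\leq\E\lambda_{\max}(H)+\sqrt2.
\end{equation}
The matrix $H=P_{\cT}G$ has trace zero, so $\lambda_{\max}(H)^2+\lambda_{\max}(-H)^2\leq\|H\|_F^2$. The right side has mean $2m$, and therefore $\E\|P_{\cT}G\|\leq\sqrt m+\sqrt2$.

Next,
\[
  P_{\cK}G=c^{-1/2}I_c\otimes G_1+r^{-1/2}G_2\otimes I_r-q^{-1}\tr(G)I,
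\]
where $G_1$ and $G_2$ are distributed like $G$ in dimensions $r$ and $c$. It is known that $\E\lambda_{\max}(G_1)\leq2\sqrt r$, and similarly for $G_2$ \citep{davidson2001}. By \eqref{eq:twosided},
\begin{equation}\label{eq:kron}
  \E\|P_{\cK}G\|\leq\frac{2\sqrt r+\sqrt2}{\sqrt c}+\frac{2\sqrt c+\sqrt2}{\sqrt r}+\sqrt{2/q}\leq\omega-2.
\end{equation}
Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
The rows of $R_l$ sum to one, so $\cU$ is invariant under $R$. Also $R_l\succeq I$, which is Fiedler's inequality and follows from $\|W\|_F^2\geq\tr(W^2)$ with $W=C_l^{-1/2}\diag(t)C_l^{1/2}$. By \eqref{eq:info}, $P_{\cT}G=V(\xi)+V(\xi)^\tsp$, where $\xi$ is centered normal on $\cU$ with precision $I+R$.

For the upper bound, the covariance of $\xi$ is at most $R^{-1}$. Hence $\E\|V(\xi)\|\leq\E\|V\|$ by Jensen's inequality, where $V=V(\xi')$ and $\xi'\sim\rN(0,R^{-1})$. The matrices $\E VV^\tsp$ and $\E V^\tsp V$ are the Kronecker products over $l$ of, respectively,
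\[
  C_l^{-1/2}(R_l^{-1}\circ C_l)C_l^{-1/2}\qquad\text{and}\qquad C_l^{1/2}(R_l^{-1}\circ C_l^{-1})C_l^{1/2}.
\]
Both of these have trace $\tr(R_l^{-1}R_l)=r_l$. Both have norm at most $\kappa_l$, by $R_l^{-1}\preceq I$, the Schur product theorem, and $\lambda_{\max}(C_l)\geq1$. Thus $\E VV^\tsp$ and $\E V^\tsp V$ have norm at most $\kappa$. For a centered jointly normal $q\times q$ matrix, this implies $\E\|V\|\leq\{2\kappa\log(2q)\}^{1/2}$ \citep[Theorem~4.1.1]{tropp2015}. Now use \eqref{eq:kron}.

For the lower bound, assume without loss of generality that $\kappa_l\leq r_l$. Take $C_l$ proportional to $I-(1-1/\kappa_l)\mathbf 1\mathbf 1^\tsp/r_l$, which has condition number $\kappa_l$. On the orthogonal complement of $\mathbf 1$, $R_l$ is multiplication by $1+(\kappa_l-1)^2/(\kappa_lr_l)\leq2$. Therefore $\E\|\xi\|\geq\E\chi_m/\sqrt5\geq\{2m/(5\pi)\}^{1/2}$. For the unit vector $u=\mathbf 1/\sqrt q$ and $t\in\cU$,
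\[
  \{V(t)+V(t)^\tsp\}u=(\kappa^{-1/2}+\kappa^{1/2})\,t/\sqrt q.
\]
The matrices $P_{\cK}G$ and $P_{\cT}G$ are independent and centered, so Jensen's inequality and $m/q\geq1/4$ give
\[
  \rho\geq\E\|P_{\cT}G\|\geq(\kappa/q)^{1/2}\E\|\xi\|\geq\{\kappa/(10\pi)\}^{1/2}\geq\sqrt\kappa/6.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
All three models are cones, so twice the log-likelihood ratio is $n$ times the difference between the minima of $f$. By \eqref{eq:expand}, the statistic for (b) is
\[
  (n/2)\|\Delta-P\Delta\|_F^2+O(n\|\Delta\|_F^3)
\]
when $\Delta$ is small. Under the null hypothesis in (a), the true $D$ is a Kronecker product, so the reduction to $\Sigma_0=C$ preserves the null model. Lemma~\ref{lem:smooth} and \eqref{eq:expand} hold for that model with $\cK$ in place of $\cK+\cT$, by the same proofs with $W=I$. The statistic for (a) is thus
\[
  (n/2)\|P_{\cT}\Delta\|_F^2+O(n\|\Delta\|_F^3).
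\]
The law of $\Delta$ is free of the parameters, and the projections have fixed ranks, equal to the stated degrees of freedom. Passing to subsequences along which the projections converge gives the chi-square limits along every sequence of null parameters, which proves uniformity. A bootstrap quantile is the null quantile at some null parameter. It therefore converges to the chi-square quantile uniformly in the data, and the last claim follows.
\end{proof}

\end{appendices}

\end{document}
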